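\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\Met}{\mathcal{M}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\hg}{\hat g}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\title{Avoidance of non-strict saddle points by the Ricci flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Fubini--Study metric is a degenerate saddle point of Perelman's entropy. Some Ricci flows are known to move away from it, but a degenerate saddle can have this property and still attract an open set. We prove that, for $m\geq2$, the metrics on $\CP^m$ whose Ricci flow has the Fubini--Study metric as its singularity model form a nowhere dense set of codimension exactly $\lceil m/2\rceil(\lceil m/2\rceil+2)$. For $\CP^2$ the codimension is three. We also prove that a linearly stable, simply connected, compact symmetric space attracts an open set of metrics if and only if the Hessian of the entropy is non-degenerate modulo diffeomorphisms and scaling. Both results come from an avoidance criterion for linearly stable compact shrinking solitons. It carries the blow-up criterion of Achour, Hryniewicz and Westdickenberg over to the Ricci flow, without their tameness assumption.
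\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Up to diffeomorphisms and scaling, the Ricci flow is the gradient flow of Perelman's entropy, and its compact singularity models are critical points. One would like to know which of them occur for generic initial data; see~\cite{CHI,KO} for the expected picture in dimension four. The Hessian does not answer this for $\CP^2$, where it is semidefinite. Kr\"oncke~\cite{Kr2} found a non-zero third variation, and so a flow that leaves the Fubini--Study metric. For this reason $\CP^2$ is no longer counted among the candidates for generic singularities~\cite{KS,GIKW}. However, the function $x^3$ also has a non-zero third derivative, and its critical point attracts a half-line. In this paper we prove that $\CP^2$ is indeed non-generic, and that the same holds for every simply connected compact symmetric space with a semidefinite, degenerate Hessian. Our starting point is the finite-dimensional theory of Achour, Hryniewicz and Westdickenberg~\cite{AHW}.

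\subsection{Basic definitions and the avoidance problem}

Let $M$ be a closed connected $n$-manifold and $\Met$ the space of smooth metrics on $M$, with the $C^\infty$ topology. The metrics $c\psi^*g$, with $c>0$ and $\psi$ a diffeomorphism, are called \textbf{homothetic} to $g$. Perelman's entropy is
\[
\nu(g)=\inf_{f,\tau}\int_M\big[\tau(R_g+|\nabla f|^2)+f-n\big]\,d\mathfrak m,
\qquad d\mathfrak m=(4\pi\tau)^{-n/2}e^{-f}dV_g,
\]
where $\tau>0$ and $\mathfrak m(M)=1$. It is invariant under homotheties and non-decreasing along the Ricci flow~\cite{Pe}.

A \textbf{shrinker} is a metric $\hg\in\Met$ with $\Ric+\nabla^2\hat f=\hg/2$ for some function $\hat f$. Near $\hg$ the infimum is attained at a unique pair $(f_g,\tau_g)$, which depends analytically on $g\in C^{2,\alpha}$ \cite[Lemma~4.1]{Kr1}. That lemma is an application of the implicit function theorem, and holds in the same way in each $C^{l,\alpha}$, $l\geq2$. We take $\hat f=f_{\hg}$. The first variation is
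\begin{equation}\label{first}
d\nu_g(h)=-\tau_g\int_M\langle S(g),h\rangle_g\,d\mathfrak m_g,
\qquad S(g)=\Ric_g+\nabla^2f_g-\frac{g}{2\tau_g}.
\end{equation}
Write $\langle\cdot,\cdot\rangle$ for the $L^2(\mathfrak m_{\hg})$ product, and $\Pi_U$ for the orthogonal projection onto a subspace $U$. Let $V$ be the orthogonal complement of the tensors $\Lie_X\hg+c\hg$. The self-adjoint operator $L=\Delta-\nabla_{\nabla\hat f}+2\mathring R$ on symmetric $2$-tensors preserves $V$, and
\begin{equation}\label{second}
DS(\hg)=-\tfrac12L\,\Pi_V;
\end{equation}
see~\cite{CZ} and \cite[Remark~3.6]{Kr1}. The shrinker is \textbf{linearly stable} if $L\leq0$ on $V$. It is \textbf{degenerate} if the finite-dimensional space $K=V\cap\ker L$ is not zero.

The \textbf{stable set} $W^s(\hg)$ consists of all $g\in\Met$ whose maximal Ricci flow $g(t)$, $0\leq t<t_{\max}$, satisfies $c_i\psi_i^*g(t_i)\to\hg$ smoothly for some $t_i\to t_{\max}$, $c_i>0$ and diffeomorphisms $\psi_i$.

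To measure its size, fix an integer $s>n/2+10$ and view $\Met$ as a subset of the Sobolev space $H^s$ of symmetric $2$-tensors. A \textbf{Lipschitz graph of codimension $\kappa$} is the graph of a Lipschitz map $E^\perp\to E$, where $E\subset H^s$ is a subspace of dimension $\kappa$. A set has \textbf{codimension at least $\kappa$} if countably many such graphs cover it. A \textbf{$j$-parameter family} is a smooth map from the closed $j$-disk to $\Met$. By Lemma~\ref{graphs}, a set of codimension at least $\kappa\geq1$ is null for every non-degenerate Gaussian measure on $H^s$, and generic families with fewer than $\kappa$ parameters miss it. We say that the codimension is \textbf{exactly} $\kappa$ if, in addition, all members of some non-empty open set of $\kappa$-parameter families meet it.

\medskip
\noindent\textbf{Avoidance Problem for the Ricci flow.} Let $\hg$ be a linearly stable, degenerate shrinker. Does $W^s(\hg)$ have interior points? If not, what is its codimension?

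\subsection{Main results}

By~\eqref{second} and the implicit function theorem, there is a unique analytic family of metrics
\[
g_x=\hg+x+\chi(x),\qquad \chi(x)\in V\cap K^\perp,\qquad \chi(x)=O(|x|^2),
\]
defined for small $x\in K$, such that $S(g_x)$ is orthogonal to $V\cap K^\perp$. The \textbf{reduced entropy} is
\[
\Phi(x)=2\big(\nu(\hg)-\nu(g_x)\big)=P_3(x)+P_4(x)+\cdots,
\]
where $P_j$ is homogeneous of degree $j$. It is invariant under the isometries of $\hg$. If $\Phi\not\equiv0$, let $P=P_k$ be its first non-zero term and $p$ the restriction of $P$ to the unit sphere of $K$. The next notion is taken from \cite[Definition~1.1]{AHW}.

\begin{definition}
A linearly stable shrinker is \textbf{weakly strict} if $\Phi\not\equiv0$ and the Morse index of $p$ is positive at each critical point in $\{p\geq0\}$.
\end{definition}

Sharp bounds need a refinement. Call a critical point $u$ of $p$ \textbf{accessible} if there are a constant $C>0$ and non-zero $x_i\to0$ with
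\[
x_i/|x_i|\to u,\qquad |x_i|\,|\nabla\Phi(x_i)|\leq C\Phi(x_i).
\]
Let $\kappa(\hg)$ be the least Morse index of an accessible critical point, or $\dim K$ if there is none. Accessible points lie in $\{p\geq0\}$, so $\kappa(\hg)\geq1$ when $\hg$ is weakly strict.

\begin{theorem}\label{general}
Let $\mathcal C$ be any non-empty set of linearly stable, weakly strict shrinkers on $M$. Then $\bigcup_{\hg\in\mathcal C}W^s(\hg)$ has codimension at least $\min_{\mathcal C}\kappa\geq1$. For each $\hg\in\mathcal C$, the set $W^s(\hg)$ is nowhere dense in $\Met$.
\end{theorem}

The theorems of~\cite{AHW} require the critical points of $p$ to be isolated. This condition is called tameness there, and \cite[Conjecture~1.7]{AHW} proposes to remove it for analytic functions. Theorem~\ref{general} makes no such assumption. This matters in the applications, where the critical points of $p$ come in orbits of the isometry group.

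\begin{theorem}\label{cp}
Let $m\geq2$ and $q=\lceil m/2\rceil$. The stable set of the Fubini--Study metric on $\CP^m$ is nowhere dense and has codimension exactly $q(q+2)$.
\end{theorem}

In particular, an open dense set of Ricci flows on $\CP^2$ does not shrink to the Fubini--Study metric, and neither does any member of a generic two-parameter family. In three-parameter families this singularity cannot always be perturbed away.

\begin{theorem}\label{symm}
Let $(M,\hg)$ be a simply connected compact symmetric space with $\Ric=\hg/2$, and assume that it is linearly stable. If $\hg$ is non-degenerate, then $W^s(\hg)$ is open. If $\hg$ is degenerate, then $W^s(\hg)$ is nowhere dense and has codimension at least one.
\end{theorem}

\begin{remark}
Earlier work at these metrics produces flows that move away from them. Dynamical instability was proved for $\CP^m$ in~\cite{Kr2,KS}, for $G_2$ in~\cite{Ha}, for most complex Grassmannians in~\cite{HMW}, and for $SU(m)/SO(m)$ in~\cite{HSS}. Li~\cite{Li} parametrizes the ancient flows coming out of a compact shrinker, which is the backward counterpart of our problem. Avoidance of closed singularities of mean curvature flow is studied in~\cite{CM}, where the Hessian has unstable directions. We know of no earlier avoidance theorem at a linearly stable Ricci shrinker. Our results do not identify the singularities that the remaining flows develop.
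\end{remark}

All three theorems rest on a local statement, proved in Section~\ref{sec_local}.

\begin{theorem}\label{local}
Let $\hg$ be a linearly stable, weakly strict shrinker. There are an open neighborhood $B\subset H^s$ of $\hg$ and a closed set $Z\subset H^s$ such that:
\begin{itemize}
\item[(a)] If $g\in B$ is smooth and $\nu\leq\nu(\hg)$ along its Ricci flow, then $g\in Z$.
\item[(b)] $Z$ has codimension at least $\kappa(\hg)$.
\end{itemize}
Furthermore:
\begin{itemize}
\item[(c)] If $p$ is Morse--Bott and has a critical point of index $j$ in $\{p>0\}$, then all members of a non-empty open set of $j$-parameter families meet $W^s(\hg)$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{general}]
All shrinkers near a given one have the same entropy, by the \L ojasiewicz--Simon inequality \cite[Theorem~4.4]{Kr1}; see also~\cite{SW}. Shrink each $B$ accordingly, and cover $\mathcal C$ by countably many of these sets $B_i$, with centers $\hg_i$ and closed sets $Z_i$. Let $W_i$ consist of the smooth metrics whose flow satisfies $\nu\leq\nu(\hg_i)$ throughout and has a time slice homothetic to a metric in $B_i$. By monotonicity of $\nu$, we have $W^s(\hg)\subset W_i$ whenever $\hg\in\mathcal C\cap B_i$.

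Let $g_0\in W_i$. Lemma~\ref{transport}, followed by a fixed homothety, gives an $H^s$-neighborhood $U$ of $g_0$ and a smooth map $G:U\to B_i$. For smooth $g$, the metric $G(g)$ is homothetic to a time slice of the flow of $g$, and $DG(g)$ has dense range. By~(a),
\[
W_i\cap U\subset\Met\cap G^{-1}(Z_i).
\]
The right side has codimension at least $\kappa(\hg_i)$, by (b) and Lemma~\ref{graphs}(b). Countably many such $U$ cover $W_i$, which proves the first claim. The right side is also closed in $\Met\cap U$, and has empty interior by Lemma~\ref{graphs}(c). So $W_i$ is nowhere dense near each of its points, and therefore nowhere dense.
\end{proof}

\subsection{Symmetric spaces}

In this subsection $\Ric=\hg/2$, $n\geq3$ and $\beta=n-2$. All volume forms are divided by the volume of $\hg$. The operator $1-L$ is the Lichnerowicz Laplacian. It commutes with the trace, the divergence, the Hessian and multiplication by $\hg$, where functions and $1$-forms carry the Hodge Laplacian~\cite{Be}.

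Let $K_c$ be the space of functions with $\Delta\phi=-\phi$, and $K_t$ the space of trace-free, divergence-free tensors in $\ker L$. For $\phi\in K_c$ the tensor $x_\phi=2\phi\hg+4\nabla^2\phi$ lies in $K$ and has trace $2\beta\phi$. Since the trace maps $K$ into $K_c$,
\[
K=\{x_\phi:\phi\in K_c\}\oplus K_t.
\]
For $h\in K_t$ let $\Psi(h)$ be the coefficient of $t^3$ in $\int(R_g-\beta/2)\,dV_g$ along $g=\hg+th$. Up to a non-zero factor, this is Koiso's obstruction integral~\cite{Ko2}.

Two lemmas are needed. The $\phi^3$ term in the first is due to~\cite{Kr2,KS}. For odd projective spaces, the next order is also studied in~\cite{LZ,Li}.

\begin{lemma}\label{taylor}
\textup{(a)} For $\phi\in K_c$ and $h\in K_t$,
\[
-\tfrac12P_3(x_\phi+h)=\frac{4\beta}3\int\phi^3+\beta\int h(\nabla\phi,\nabla\phi)+\Psi(h).
\]
\textup{(b)} Assume that $1$ is the first positive eigenvalue of $-\Delta$, and that $L<0$ on trace-free, divergence-free tensors. Let $\phi\in K_c$ satisfy $\int\phi^2=1$ and $\phi^2\perp K_c$. Put $\mu=\int\phi^4$. Then
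\begin{equation}\label{quartic}
-\frac{P_4(x_\phi)}{2\beta}\geq\frac{9(\mu-1)^2}{\mu+3}+\Big(\frac n2-2\Big)(3-\mu)-4+\frac8n.
\end{equation}
In particular, $P_4(x_\phi)<0$ if $n\geq10$ and $\mu\leq3$, and also if $n=6$ and $\mu=15/7$.
\end{lemma}

\begin{proof}
\textbf{Step 1. An unconstrained functional.} Set
\[
\J(g,v)=\int e^v\big(R_g+|\nabla v|^2-v-\beta/2\big)\,dV_g.
\]
If $\int e^vdV_g=1$, then $\J-1+\nu(\hg)$ is Perelman's integral with $\tau=1$ and $d\mathfrak m=e^vdV_g$, and $\J(g,v+a)=e^a(\J(g,v)-a)$ for constants $a$. Hence $e^{\nu(g)-\nu(\hg)}$ is the value of $(c,v)\mapsto\J(cg,v)$ at its critical point near $(1,0)$. The pair $(\hg,0)$ is critical for $\J$. By the usual variation formulas~\cite{Be}, the quadratic part of $\J(\hg+h,v)$ is
\[
\J_2=\tfrac14\langle Lh,h\rangle-\tfrac12\langle(\Delta+1)\omega,\omega\rangle+\tfrac12\|\Div h-d\omega\|^2,
\qquad\omega=v+\tfrac12\tr h.
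\]
It is non-degenerate in the variables $(c,v)$, because the positive eigenvalues of $-\Delta$ exceed $1/2$.

Suppose that a smooth curve $(g(t),v(t))$ through $(\hg,0)$ satisfies $d\J=O(t^j)$, with $j\in\{2,3\}$. The critical point above is then within $O(t^j)$ of $(1,v(t))$. So $S(g(t))=O(t^j)$, and $\nu(g(t))-\nu(\hg)=\log\J+O(t^{2j})$. Applying homotheties order by order, we can put the Taylor coefficients of $g(t)-\hg$ of order less than $j$ into $V$. By the definition of $g_x$, the resulting curve is $g_{x(t)}+O(t^j)$, where $x(t)=t\,\Pi_K\dot g(0)+O(t^2)$. Therefore
\begin{equation}\label{compare}
\Phi(x(t))=-2\log\J(g(t),v(t))+O(t^{2j}).
\end{equation}

The conformal transformation law for scalar curvature and an integration by parts give
\begin{equation}\label{conf}
\begin{aligned}
\J(e^{2w}g,v-\beta w)=\J(g,v)+\int e^v\Big[&2\langle\nabla v,\nabla w\rangle_g-\beta|\nabla w|^2-2v(w+w^2)\\
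&+\beta\big(w^2+\tfrac43w^3+w^4\big)+O\big(|w|^5+|v||w|^3\big)\Big]dV_g.
\end{aligned}
\end{equation}
Take $w=t\phi$, $g=\hg+th$ and $v=0$, with $\phi\in K_c$ and $h\in K_t$. Along this curve $d\J=O(t^2)$, and (a) follows from~\eqref{compare}.

\textbf{Step 2. The quartic term.} Now take $w=t\phi$, $g=\hg+t^2h$ and $v=t^2(\omega-\frac12\tr h)$, where $h$ and $\omega$ are arbitrary. Since $\int\phi^3=0$, the right side of~\eqref{conf} is $1+t^4Q+O(t^5)$, where
\begin{gather*}
Q=\beta\mu+\langle h,\Xi\rangle+\langle\omega,\sigma\rangle+\J_2,\\
\Theta=d\phi\otimes d\phi,\qquad\Xi=\beta\Theta+\phi^2\hg,\qquad\sigma=(\beta-2)\phi^2-\beta|\nabla\phi|^2.
\end{gather*}
Expand $\phi^2=\sum q_\lambda$ and $\Theta=\sum\Theta_\lambda$ in eigenspaces of $-\Delta$ and of $1-L$. Put $a_\lambda=\|q_\lambda\|^2$. Then $q_0=1$, and $q_\lambda=0$ for $0<\lambda\leq1$. From $\Delta\phi=-\phi$ we get
\begin{equation}\label{theta}
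\tr\Theta=\sum\Big(1-\frac\lambda2\Big)q_\lambda,\qquad
\Div\Theta=-\sum\frac\lambda4\,dq_\lambda,\qquad
\sigma=\sum\Big(\frac{\beta\lambda}2-2\Big)q_\lambda.
\end{equation}
By Bochner's formula, divergence-free eigenfields with eigenvalue at most $1$ are Killing. Together with our hypotheses, this shows that the eigentensors with $\lambda\leq1$ are spanned by $\hg$, $\psi\hg$ and $\nabla^2\psi$, with $\psi\in K_c$. So \eqref{theta} gives $\Theta=\hg/n+\sum_{\lambda>1}\Theta_\lambda$.

Let $\G$ act as $(\lambda-1)^{-1}$ on each eigenspace with $\lambda\neq1$. Choose $h=2\G\Xi$ and $\omega=-\G\sigma$. By~\eqref{theta} we have $2\Div\Xi+d\sigma=0$, so $\Div h=d\omega$. Hence $(h,\omega)$ is a critical point of $Q$, which means that $d\J=O(t^3)$ along the curve. By (a), $\nabla P_3(x_\phi)=0$. Now \eqref{compare} gives
\[
-\tfrac12P_4(x_\phi)=Q=\beta\mu+\langle\Xi,\G\Xi\rangle-\tfrac12\langle\sigma,\G\sigma\rangle=\beta Q_1+\beta^2Q_2,
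\]
where, by~\eqref{theta},
\[
Q_1=\mu-3+3\sum_{\lambda>1}\frac{a_\lambda}{\lambda-1},\qquad
Q_2=\langle\Theta,\G\Theta\rangle-\sum_{\lambda>1}\frac{\lambda^2a_\lambda}{8(\lambda-1)}.
\]

\textbf{Step 3. Estimates.} We have $\sum_{\lambda>1}a_\lambda=\mu-1$ and $\sum\lambda a_\lambda=4\int\phi^2|\nabla\phi|^2=4\mu/3$. The Cauchy--Schwarz inequality yields
\[
Q_1\geq\mu-3+\frac{9(\mu-1)^2}{\mu+3}.
\]
The identities $\frac1{\lambda-1}=3-\lambda+\frac{(\lambda-2)^2}{\lambda-1}$ and $\frac{\lambda^2}{\lambda-1}=4+\frac{(\lambda-2)^2}{\lambda-1}$ give
\[
Q_2=\langle(L+2)\Theta,\Theta\rangle-\frac4n-\frac{\mu-1}2
+\sum_{\lambda>1}\frac{(\lambda-2)^2}{\lambda-1}\Big(\|\Theta_\lambda\|^2-\frac{a_\lambda}8\Big).
\]
Here $L\Theta=-\Theta+2\nabla^2\phi\circ\nabla^2\phi+2\mathring R\Theta$, and $\langle\mathring R\Theta,\Theta\rangle=0$ because $\Theta$ has rank at most one. So the first term is at least $\int|\nabla\phi|^4\geq1$. Next, $\langle\Theta,\nabla^2q_\lambda\rangle=\lambda^2a_\lambda/4$ and $\|\nabla^2q_\lambda\|^2=\lambda(\lambda-\frac12)a_\lambda$. For $\lambda>1$ this implies
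\[
\|\Theta_\lambda\|^2\geq\frac{\lambda^3a_\lambda}{8(2\lambda-1)}\geq\frac{a_\lambda}8.
\]
Thus $Q_2\geq(3-\mu)/2-4/n$, and \eqref{quartic} follows. For $n\geq10$ and $\mu\leq3$ its right side exceeds $\frac32(\mu-1)^2+3(3-\mu)-4=\frac32(\mu-2)^2+\frac12$. For $n=6$ and $\mu=15/7$ it equals $10/21$.
\end{proof}

The second lemma combines symmetry with the trace argument of \cite[Lemma~1.11]{AHW}.

\begin{lemma}\label{trace}
Let $\hg$ be linearly stable and degenerate. Suppose that its isometry group fixes no non-zero vector in $K$, and that $\partial_uP_3\not\equiv0$ for each non-zero $u\in K$. Then $\hg$ is weakly strict.
\end{lemma}

\begin{proof}
The Laplacian of $P=P_3$ is an invariant linear form, so it vanishes. For a unit vector $u$, the matrix $D^2P(u)$ is the Hessian of the non-zero quadratic form $\partial_uP$. Being trace-free, it has a negative eigenvalue. Let $u$ be critical for $p$, with $p(u)\geq0$. Then $D^2P(u)u=6p(u)u$, so the negative eigenvalue occurs on $u^\perp$. On that space the Hessian of $p$ is $D^2P(u)-3p(u)I$.
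\end{proof}

We use the classification of Koiso~\cite{Ko1,Ko2} and Cao--He~\cite{CH}; see also~\cite{GG} for $K_t$. A simply connected compact symmetric space that is linearly stable and degenerate appears in the following table. Here $\mathfrak g$ is the adjoint representation of the isometry group.
\[
\begin{array}{c|l|c|c}
 & M & K_c & K_t\\ \hline
1 & \CP^m,\ m\geq2 & \mathfrak g & 0\\
2 & G_2 & \R^7\otimes\R^7 & 0\\
3 & SU(m)/SO(m),\ m\geq3 & 0 & \mathfrak g\\
4 & \mathrm{Gr}_a(\C^{a+b}),\ a,b\geq2 & \mathfrak g & \mathfrak g\\
5 & SO(m+2)/(SO(m)\times SO(2)),\ SO(2m)/U(m),\ m\geq5 & \mathfrak g & 0\\
6 & \text{the Hermitian symmetric spaces of $E_6$ and $E_7$} & \mathfrak g & 0
\end{array}
\]
All these spaces are linearly stable. Whenever $K_c\neq0$, the first positive eigenvalue of $-\Delta$ is $1$.

\begin{proof}[Proof of Theorem~\ref{cp}]
Put $N=m+1$. The space $K_c$ consists of the functions $\phi_A([z])=z^*Az/|z|^2$, with $A$ a trace-free Hermitian $N\times N$ matrix. One has $\int\phi_A^3=2\tr A^3/(N(N+1)(N+2))$. By Lemma~\ref{taylor}(a), after a change of sign, we may identify $K$ isometrically with these matrices so that $P$ is a positive multiple of $\tr A^3$. We ignore this factor.

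A unit matrix is critical for $p$ exactly when $A^2=p(A)A+I/N$. It then has two eigenvalues $\alpha_+>0>\alpha_-$, and $p(A)=\alpha_++\alpha_-$. Let $j$ be the multiplicity of $\alpha_-$. Every $j\in\{1,\dots,m\}$ occurs, and $\tr A=0$ shows that $p(A)$ has the sign of $j-N/2$. In an eigenbasis of $A$, the tangent vectors $Y$ to the sphere are the Hermitian matrices whose two diagonal blocks $Y_\pm$ are trace-free. We find
\[
D^2p(A)(Y,Y)=6\tr AY^2-3p(A)|Y|^2=3(\alpha_+-\alpha_-)\big(|Y_+|^2-|Y_-|^2\big).
\]
The kernel is the tangent space to the conjugacy class of $A$. So $p$ is Morse--Bott, and the index at $A$ is $j^2-1$. If $p(A)\geq0$ then $j\geq2$, so $\hg$ is weakly strict. The least index in $\{p>0\}$ occurs for $j=q+1$ and equals $q(q+2)$. By Theorems~\ref{general} and~\ref{local}(c), it remains to show that critical points with $p=0$ are not accessible.

Such points exist only for odd $m$, and form a compact manifold $N_0$ on which $\nabla P=0$. The corresponding normalized functions $\phi$ satisfy $\phi^2\perp K_c$. Hence $\phi^2-1$ is an eigenfunction for the second positive eigenvalue $\lambda=2(m+2)/(m+1)$. The relation $\lambda(\mu-1)=4\mu/3$ from Step~3 above gives $\mu=3(m+2)/(m+4)$. Lemma~\ref{taylor}(b) applies both for $m=3$ and for $m\geq5$, so $P_4<0$ on $N_0$.

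Let $x=ru$ with $|u|=1$, and suppose that $r>0$ and $\delta=\dist(u,N_0)$ are small. The Morse--Bott property gives
\[
\Phi(x)\leq C\delta^2r^3-cr^4,\qquad r|\nabla\Phi(x)|\geq c\delta r^3-Cr^4,
\]
with $c,C>0$. If $\Phi(x)\geq0$, then $r=O(\delta^2)$. It follows that $r|\nabla\Phi(x)|\geq c\delta r^3/2>0$ and $\Phi(x)=O(\delta)\,r|\nabla\Phi(x)|$. So no point of $N_0$ is accessible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{symm}]
If $K=0$, then $W^s(\hg)$ contains a neighborhood of $\hg$; see~\cite{Kr1} or the end of subsection~\ref{ssec_coord}. It is then open by Lemma~\ref{transport}. If $K\neq0$, it suffices by Theorem~\ref{general} to check weak strictness in rows 2--6.

\emph{Rows 2 and 3.} Here $K$ is irreducible and non-trivial. Since $\{u:\partial_uP_3\equiv0\}$ is an invariant subspace, Lemma~\ref{trace} applies as soon as $P_3\neq0$. In row~2 take for $\phi$ the character of $\R^7$, as in~\cite{Ha}. Then $\int\phi^3>0$, because $G_2$ preserves a $3$-form. In row~3, Koiso's obstruction $\Psi$ is not identically zero by~\cite{HSS}.

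\emph{Row 4.} At a point $U$ of the Grassmannian, tangent vectors are linear maps $X:U\to U^\perp$. We compute with the metric $\mathrm{Re}\tr X^*Y$, a multiple of $\hg$. A trace-free Hermitian matrix $A$ has diagonal blocks $A_1$ on $U$ and $A_2$ on $U^\perp$, with trace-free parts $A_1^0,A_2^0$, and an off-diagonal block $C:U\to U^\perp$. One has
\[
\nabla_XA_1=X^*C+C^*X,\qquad\nabla_XA_2=-XC^*-CX^*.
\]
The function $\phi=\tr A_1$ lies in $K_c$, and $\nabla\phi=2C$. Summing over an orthonormal basis shows that the trace-free tensors
\[
h_1(X,X)=\tr XA_1^0X^*,\qquad h_2(X,X)=\tr X^*A_2^0X
\]
have divergences $2(a-a^{-1})C$ and $-2(b-b^{-1})C$. So $h=h_1/(a-a^{-1})+h_2/(b-b^{-1})$ is divergence-free. It depends equivariantly on $A$, as $\phi$ does, and $1-L$ is the Casimir operator~\cite{Ko1}. Hence $h\in K_t$. Take $A=ee^*-I/(a+b)$ with $|e|=1$, and let $t$ be the squared length of the projection of $e$ to $U$. Then
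\[
h(C,C)=\frac{t^2(1-t)}{a+1}+\frac{t(1-t)^2}{b+1}.
\]
Thus the invariant trilinear form $\int h(\nabla\phi,\nabla\phi')$ on $K_t\times K_c\times K_c$ is not zero. By irreducibility, no non-zero vector in any one slot annihilates it.

Suppose that $\partial_uP_3\equiv0$ for $u=x_{\phi_0}+h_0$, and use Lemma~\ref{taylor}(a). The part of $\partial_uP_3$ that is bilinear in $(\phi,h)$ forces $\phi_0=0$. The part that is quadratic in $\phi$ then forces $h_0=0$. So Lemma~\ref{trace} applies.

\emph{Rows 5 and 6.} Now $\mathfrak g$ has no invariant cubic. So $P_3=0$, and $\phi^2\perp K_c$ for all $\phi\in K_c$. Let $d=\dim K_c$. By homogeneity, the squares of an orthonormal basis of $K_c$ add up to the constant $d$. The mean of $\int\phi^4$ over the unit sphere of $K_c$ is therefore $3d/(d+2)<3$. Since $n\geq10$, Lemma~\ref{taylor}(b) shows that $P=P_4$ and $\min p<0$.

For $\mathfrak e_6$ and $\mathfrak e_7$ every invariant quartic is a multiple of $|A|^4$, so $p<0$ everywhere. In row~5, $P$ is a combination of $|A|^4$ and $\tr A^4$. The Pfaffian of $\mathfrak{so}(8)$ does not occur, because $O(8)$ acts isometrically on the quadric with $m=6$. Each critical point of $p$ is conjugate to one in a Cartan subalgebra $\R^l$, on whose unit sphere $p=c_0+c_1\sum a_i^4$. If $c_1=0$, then $p<0$ again. Otherwise a critical point has $j$ non-zero coordinates, all of the same modulus. There the Hessian of $\sum a_i^4$ on the sphere has $j-1$ positive and $l-j$ negative eigenvalues. So a critical point of $p$ of index zero has $j=l$ if $c_1>0$, and $j=1$ if $c_1<0$. In both cases it is a global minimum, and $p$ is negative there.
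\end{proof}

\section{Proof of Theorem~\ref{local}}\label{sec_local}

Fix a linearly stable shrinker $\hg$. From subsection~\ref{ssec_blow} on it is assumed to be weakly strict. The constants $c,C>0$ and those in $O(\cdot)$ do not depend on the small radii $\rho$ and $\delta$ below.

\subsection{Adapted coordinates}\label{ssec_coord}

We construct a gauge in which the error in the reduced gradient equation is small compared with $\nabla\Phi$ itself. Regard $x\mapsto g_x$ as an analytic map into $C^{s+2,\alpha}$. We claim that, in $C^{s,\alpha}$,
\begin{equation}\label{Sx}
2S(g_x)=\nabla\Phi(x)+O\big(|x|\,|\nabla\Phi(x)|\big).
\end{equation}
Indeed, by~\eqref{first} and the invariance of $\nu$, the tensor $S=S(g_x)$ has zero weighted divergence and zero mean trace with respect to $(g_x,\mathfrak m_{g_x})$. With respect to $(\hg,\mathfrak m_{\hg})$ these quantities are $O(|x|\|S\|)$. Elliptic estimates for the weighted divergence of $\Lie_X\hg$ give $S-\Pi_VS=O(|x|\|S\|)$. By construction $\Pi_VS=\Pi_KS$, and \eqref{first} gives $\nabla\Phi=2\Pi_KS+O(|x|\|S\|)$. Hence $\|S\|=O(|\nabla\Phi|)$, and \eqref{Sx} follows.

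Let $E_0\subset V^\perp$ be the finite-dimensional span of the eigentensors of $L|_{V^\perp}$ with non-negative eigenvalue. Let $\Lambda$ exceed all eigenvalues of $L$. Write each $e\in E_0$ as $\Lie_{X(e)}\hg+c(e)\hg$, with $X(e)$ and $c(e)$ linear in $e$. Let $W(g)^k=g^{ij}(\Gamma^k_{ij}(g)-\Gamma^k_{ij}(\hg))$ be the DeTurck field. For $g$ near $\hg$ put $x=\Pi_K(g-\hg)$ and $e=\Pi_{E_0}(g-\hg)$, and consider
\begin{equation}\label{gauge}
\begin{aligned}
\partial_tg&=\E(g):=-2\Ric_g+a(g)g+\Lie_{Y(g)}g,\\
a(g)&=\tau_{g_x}^{-1}-\Lambda c(e),\qquad
Y(g)=W(g)-W(g_x)-\nabla^{g_x}f_{g_x}-\Lambda X(e).
\end{aligned}
\end{equation}
Then $\E(g_x)=-2S(g_x)$, so $D\E(\hg)$ vanishes on $K$. On $K^\perp$ we have $x=0$, and the usual linearization of the Ricci--DeTurck operator applies. Altogether
\[
\tilde L:=D\E(\hg)=L-\Lambda\Pi_{E_0}.
\]
This operator is self-adjoint, zero on $K$ and negative on $K^\perp$. We use the norm $\|(1-\tilde L)^{s/2}\cdot\|_{L^2}$ on $H^s$.

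The operator $\E(g)$ is $g^{ij}\nabla_i\nabla_jg$ plus a smooth map from $H^s$ to $H^{s-1}$. Therefore $g\mapsto(g(0),\partial_tg-\E(g))$ is smooth near the constant path $\hg$, as a map
\begin{equation}\label{ift}
H^1(0,1;H^{s-1})\cap L^2(0,1;H^{s+1})\longrightarrow H^s\times L^2(0,1;H^{s-1}).
\end{equation}
The space on the left embeds in $C([0,1];H^s)$. By the spectral theorem for $\tilde L$, the derivative of~\eqref{ift} at $\hg$ is invertible. So the value at time $1$ of the solution of $\partial_tg=\E(g)+\mathfrak f$, $g(0)=g_0$, is a smooth function $\mathcal U(g_0,\mathfrak f)$. Put $F=\mathcal U(\cdot,0)$. Then $DF(\hg)=e^{\tilde L}$. Since $g_x=\mathcal U(g_x,-\E(g_x))$, estimate~\eqref{Sx} gives
\[
F(g_x)-g_x=\int_0^1e^{t\tilde L}\E(g_x)\,dt+O\big(|x|\|\E(g_x)\|\big)=-\nabla\Phi(x)+O\big(|x||\nabla\Phi(x)|\big).
\]

From now on we use the coordinates $z=(x,y)$ defined by $g=g_x+y$, with $y\in H^s\cap K^\perp$. Set $\|z\|=\max\{|x|,\|y\|\}$, and let $B_\rho$ be the closed ball of radius $\rho$. A prime denotes the value of a quantity at $F(z)$, and an index $i$ its value at $z_i=F^i(z)$. Write $r=|x|$ and $\gamma=|\nabla\Phi(x)|$. Let $T=e^{\tilde L}|_{K^\perp}$, and fix $\theta$ with $\|T\|<\theta<1$. Since $D\chi=O(r)$, we have shown that
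\begin{equation}\label{map}
F(x,y)=\big(x-\nabla\Phi(x),\,Ty\big)+O\big(r\gamma+\|z\|\|y\|\big).
\end{equation}
By~\eqref{first} and~\eqref{Sx},
\begin{equation}\label{entropy}
2\big(\nu(\hg)-\nu(g_x+y)\big)=\Phi(x)+O\big(\gamma\|y\|+\|y\|^2\big).
\end{equation}

Finally we relate $F$ to the Ricci flow. Given a solution $g(t)$ of~\eqref{gauge}, solve $\dot\psi=-Y\circ\psi$ and $\dot c=-ac$, starting from the identity and from $1$. Then $c(t)\psi_t^*g(t)$ is a Ricci flow in the time variable $\int_0^tc$. It is of class $C^8$ in space, which suffices for the standard uniqueness proof. So if $g$ is smooth, each $F^i(g)$ is homothetic, through a $C^9$ diffeomorphism, to a time slice of its smooth Ricci flow. If $F^i(g)\to\hg$, then $a\to1$ and $c\to0$, so these times tend to $t_{\max}$. Shi's estimates and Cheeger--Gromov compactness then give $g\in W^s(\hg)$. When $K=0$ the map $F$ is a local contraction, and this applies to all smooth $g$ near $\hg$.

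\subsection{The blow-up}\label{ssec_blow}

Choose $C_0$ with $\gamma\leq C_0r^{k-1}$, and let
\[
\mathcal R=\{z\in B_\rho:\ r>0,\ \|y\|\leq C_0r^{k-1}\}.
\]
For $z\in\mathcal R$ put $u=x/r$. If $\rho$ is small, \eqref{map} gives $\|y'\|\leq C_0(r')^{k-1}$ and
\begin{equation}\label{polar}
r'=r-kp(u)r^{k-1}+O(r^k),\qquad u'=u-r^{k-2}\nabla p(u)+O(r^{k-1}).
\end{equation}
These are steps of length $r^{k-2}$ along the blown-up vector field of~\cite{AHW}. They increase $r^{2-k}$ by a bounded amount, so
\begin{equation}\label{diverge}
\textstyle\sum_ir_i^{k-2}=\infty\quad\text{for every orbit that stays in $\mathcal R$.}
\end{equation}
The smooth map $F(x,0)-(x-\nabla P(x),0)$ is $O(r^k)$, so its derivative is $O(r^{k-1})$. Wherever $\|y\|=O(r^{k-1})$, it follows that
\begin{equation}\label{deriv}
DF(z)=\begin{pmatrix}I-D^2P(x)+O(r^{k-1})&O(r)\\O(r^{k-1})&T+O(r)\end{pmatrix}.
\end{equation}

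Let $u_*$ be a critical point of $p$ with $p(u_*)\geq0$, and put $A=kp(u_*)I-D^2P(u_*)$. Then $Au_*=-k(k-2)p(u_*)u_*$, and on $u_*^\perp$ the map $-A$ is the Hessian of $p$. So the positive eigenspace $E^+$ of $A$ is orthogonal to $u_*$, and its dimension is the Morse index of $u_*$. Write $\xi=\xi^++\xi^-$ for the splitting $K=E^+\oplus(E^+)^\perp$. Let
\[
\mathcal N(u_*,\delta)=\{z\in\mathcal R:|u-u_*|\leq\delta\}.
\]

\begin{lemma}\label{cone}
There is $\delta=\delta(u_*)>0$ with the following property for all $\rho\leq\delta$. If the forward orbits of $z$ and $\tilde z=z+(v,w)$ stay in $\mathcal N(u_*,\delta)$, and $\xi=v/r$, then the inequalities
\begin{equation}\label{star}
0<|\xi|\leq6\delta,\qquad|\xi^-|\leq|\xi^+|,\qquad\|w\|\leq r^{k-2}|v|
\end{equation}
cannot all hold.
\end{lemma}

\begin{proof}
Assume~\eqref{star}. On the segment from $z$ to $\tilde z$, the first component is $r(u_*+O(\delta))$ and the second is $O(r^{k-1})$. Integrate~\eqref{deriv} along it and use~\eqref{polar}. This gives
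\[
\|w'\|\leq\theta r^{k-2}|v|\leq(r')^{k-2}|v'|,\qquad
\xi'=\xi+r^{k-2}\big(A\xi+O(\delta|\xi|)\big).
\]
Let $2c_*$ be the least positive eigenvalue of $A$. For small $\delta$ we obtain
\[
|\xi'^-|\leq(1+c_*r^{k-2})|\xi^+|\leq|\xi'^+|.
\]
Also $|\xi'|\leq1$, so $\tilde r'\leq2r'$. Both image points lie in $\mathcal N(u_*,\delta)$, and $u_*\perp E^+$. Hence $|\xi'^+|\leq\delta(r'+\tilde r')/r'\leq3\delta$, and $|\xi'|\leq6\delta$. Thus \eqref{star} holds for all iterates. But $|\xi_i^+|$ grows by a factor of at least $1+c_*r_i^{k-2}$ at each step, so it is unbounded by~\eqref{diverge}. This is a contradiction.
\end{proof}

\subsection{Controlling orbits}

Recall \L ojasiewicz's inequality: $|\Phi|^\vartheta\leq|\nabla\Phi|$ near $0$, for some $\vartheta\in(0,1)$. Call $z$ \textbf{fast} if $\|y\|\geq\gamma$, and \textbf{slow} otherwise. Slow points of $B_\rho$ lie in $\mathcal R$.

\begin{lemma}\label{phases}
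For all small $\rho$ the following hold.
\begin{itemize}
\item[(a)] An orbit that stays in $B_\rho$ converges to a point $z_\infty=(x_\infty,0)$ with $\nabla\Phi(x_\infty)=0$. Either $\|z_i-z_\infty\|=O(\theta^i)$, or all late $z_i$ are slow. In the second case the piecewise linear curve $x(t)$ with $x(i)=x_i$ eventually satisfies
\begin{equation}\label{ode}
\dot x=-\nabla\Phi(x)+O\big(|x||\nabla\Phi(x)|\big),\qquad\nabla\Phi(x)\neq0.
\end{equation}
\item[(b)] There is $\rho'\in(0,\rho)$ such that, if an orbit starts in $B_{\rho'}$ and leaves $B_\rho$, then $\nu>\nu(\hg)$ at its first point outside $B_\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
At a fast point, \eqref{map} gives $\|y'\|\leq\theta\|y\|$ and $\|z'-z\|\leq C\|y\|$. At a slow point it gives $x'=x-\nabla\Phi(x)+O(r\gamma)$ and $\|y'\|\leq\theta\gamma$. Since $D^2\Phi=O(r)$, the gradient changes by $O(r\gamma)$ on the segment from $x$ to $x'$. This proves~\eqref{ode} on that segment, and shows that $\gamma'=(1+O(\rho))\gamma$. So the next point is slow too.

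An orbit therefore consists of a fast phase followed by a slow phase, either of which may be empty. The fast phase moves the point by at most $C\|y_0\|$. If it never ends, the convergence is exponential and $\gamma_i\to0$. In the slow phase, \eqref{ode} and \L ojasiewicz's inequality give
\begin{equation}\label{length}
\frac d{dt}\big(\operatorname{sgn}(\Phi)\,|\Phi|^{1-\vartheta}\big)\leq-c|\dot x|.
\end{equation}
So $x(t)$ has finite length, and $\|y_i\|<\gamma_i\to0$. This proves (a).

For (b), note that the slow phase starts in $B_{C\rho'}$. If $\rho'$ is small, \eqref{length} shows that the orbit stays in $B_{\rho/2}$ for as long as $\Phi\geq0$. At slow points the error in~\eqref{entropy} is at most $C_1\gamma^2$. Fix an integer $J\geq2C_1$, and let $i$ be the exit time. Slow steps have size $O(\rho^2)$. So for small $\rho$ the point $z_{i-J}$ is slow and lies outside $B_{\rho/2}$, and $\Phi(x_{i-J})<0$. Each of the last $J$ steps lowers $\Phi$ by $(1+O(J\rho))\gamma_i^2\geq\gamma_i^2/2$. Hence $\Phi(x_i)+C_1\gamma_i^2<0$, and (b) follows from~\eqref{entropy}.
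\end{proof}

The next lemma takes the place of tameness. It is the theorem of Kurdyka, Mostowski and Parusi\'nski~\cite{KMP} with an error term; versions with error terms are due to Choi and Hung~\cite{ChH}. We prove the form we need, using the exponents and the control function of~\cite{KMP} and a length argument from~\cite{Ku}. Subanalytic means globally subanalytic, and the facts used about such sets can be found in~\cite{DM}.

\begin{lemma}\label{secant}
There is $C_*>0$, depending only on $\Phi$, with the following property. If a piecewise $C^1$ curve $x(t)$ satisfies~\eqref{ode} and tends to $0$, then $x(t)/|x(t)|$ converges, and the curve meets
\[
D=\{x:|x||\nabla\Phi(x)|\leq C_*\Phi(x)\}
\]
at arbitrarily late times.
\end{lemma}

\begin{proof}
All statements concern late times. The function $\Phi$ decreases strictly to $0$ along the curve, and \eqref{length} gives $r\leq C\Phi^{1-\vartheta}$. So $\Phi\geq r^{N}$ for a fixed integer $N>1/(1-\vartheta)$. Take $C_*=4(N+1)$.

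On $\{\Phi>0\}$ write $x=ru$. Let $\lambda=r\partial_r\log\Phi$, let $b$ be the gradient of $u\mapsto\log\Phi(ru)$ on the sphere, and put $\Gamma=(\lambda^2+|b|^2)^{1/2}=r|\nabla\Phi|/\Phi$. After multiplying the speed of the curve by $r^2/\Phi$, we have
\[
(\log r)^\cdot=-\lambda+O(r\Gamma),\qquad\dot u=-b+O(r\Gamma),\qquad(\log\Phi)^\cdot=-(1+O(r))\Gamma^2.
\]
Outside $D$ we have $\Gamma>C_*$, and therefore
\begin{equation}\label{outside}
\big(\log(\Phi/r^j)\big)^\cdot\leq-\Gamma^2/2\qquad\text{for all real }j\in[0,N+1].
\end{equation}
Since $\Phi/r^{N+1}\to\infty$, the curve keeps returning to $D$.

\textbf{Step 1. The exponent.} Along a subanalytic arc $r\mapsto ru(r)$ in $D^+=D\cap\{\Phi>0\}$, we have $\Phi\sim ar^l$ with $a>0$ and $l\geq3$ rational. Moreover $\lambda+\langle b,r\,du/dr\rangle\to l$. As $b$ is bounded and $r\,du/dr\to0$, we get $\lambda\to l$. By curve selection, the limit values of $\lambda|_{D^+}$ at the origin are all rational. They form a subanalytic set, so there are finitely many. Thus, near $0$, the set $D^+$ is a finite union of sets $D_l$ on which
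\[
|\lambda-l|\leq r^\omega,\qquad C^{-1}\leq\Phi/r^l\leq C,
\]
for some $\omega\in(0,1)$. The first bound holds because a subanalytic function of $r$ tending to $0$ is bounded by a power of $r$. The second follows from curve selection again.

Near $0$, two different sets $D_l$ are separated by a hypersurface $\{\Phi=r^j\}$ that misses $D$. For $j\leq N$, the curve meets such a hypersurface at most once, by~\eqref{outside}. So it eventually meets only one $D_l$, and $l\leq N$.

\textbf{Step 2. The control function.} Put $h=\log(\Phi/r^l)$. For $0<\alpha<\omega$ set
\[
Q=h+r^\alpha,\qquad\mathcal V=|b|+r^{\alpha/2}\Gamma.
\]
On $D_l$ we have $\dot h=-|b|^2+O(r^\omega)$ and $(r^\alpha)^\cdot\leq-2\alpha r^\alpha$. Outside $D$, \eqref{outside} gives $\dot Q\leq-\Gamma^2/4$. In both cases $\Gamma\geq1$, and
\begin{equation}\label{control}
\dot Q\leq-c\,\mathcal V^2,\qquad|\dot u|\leq\mathcal V.
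\end{equation}
Since $h$ is bounded on $D_l$, both $Q$ and $h$ converge to a finite number $h_\infty$, which does not depend on $\alpha$.

\textbf{Step 3. A gradient inequality on spheres.} For $|\sigma|<1$ let
\[
\varphi(r,\sigma)=\min\big(\{1\}\cup\{|b(ru)|:h(ru)=h_\infty+\sigma\}\big).
\]
Where $\varphi<1$, choose a minimizing point $u(r,\sigma)$ subanalytically. The piecewise $C^1$ curves $\sigma\mapsto u(r,\sigma)$ form a subanalytic family on the sphere, so their lengths are uniformly bounded. Along them $1=\langle b,\partial_\sigma u\rangle\leq\varphi|\partial_\sigma u|$. Hence $\int d\sigma/\varphi(r,\sigma)\leq C$ for all small $r$.

By Fatou's lemma, the subanalytic function $\varphi_0=\lim_{r\to0}\varphi(r,\cdot)$ has an integrable reciprocal. So $\varphi_0(\sigma)>|\sigma|^\zeta$ for small $\sigma\neq0$ and some $\zeta\in[\frac12,1)$. It follows that $\varphi(r,\sigma)\geq|\sigma|^\zeta$ for $r<r_0(\sigma)$, where $r_0$ is positive and subanalytic. Such a function satisfies $r_0(\sigma)>|\sigma|^{1/\eta}$ for small $\sigma\neq0$ and some $\eta>0$. Distinguishing the cases $|h-h_\infty|\geq r^\eta$ and $|h-h_\infty|<r^\eta$, we obtain along the curve
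\[
|h-h_\infty|^\zeta\leq|b|+r^{\eta\zeta}.
\]
Choose $\alpha\leq\eta$. Then $(Q-h_\infty)^\zeta\leq2\mathcal V$, and \eqref{control} gives $\big((Q-h_\infty)^{1-\zeta}\big)^\cdot\leq-c|\dot u|$. So $u$ has finite length.
\end{proof}

\subsection{Completing the proof}

Let $\Sigma$ be the set of critical points of $p$ that are limits of $x/|x|$ as $x\to0$ in $D\setminus\{0\}$. It is compact and consists of accessible points. Cover it by finitely many open balls $\{|u-u_j|<\delta_j\}$, with $u_j\in\Sigma$ and $\delta_j=\delta(u_j)$ as in Lemma~\ref{cone}.

Near $0$ the critical points of $\Phi$ have value $0$, so they lie in $D$. Their limit directions are zeros of $\nabla P$, and hence belong to $\Sigma$. Choose $\rho$ smaller than all $\delta_j$, and so small that the direction of every critical point with $0<|x|\leq\rho$ lies in one of the balls. Put $\mathcal N_j=\mathcal N(u_j,\delta_j)$.

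Let $Z$ be the closed set of points whose forward orbit stays in $B_\rho$, and let $B$ be the interior of $B_{\rho'}$. Part (a) of Theorem~\ref{local} follows from Lemma~\ref{phases}(b) and the last paragraph of subsection~\ref{ssec_coord}.

\begin{proof}[Proof of \textup{(b)}]
Let $Z_0$ consist of the $z\in Z$ with $\|z_i\|=O(\theta^i)$. Let $Z_{j,l}$ consist of the $z\in Z$ with $z_i\in\mathcal N_j$ for all $i\geq l$. These countably many sets cover $Z$. Indeed, if $x_\infty\neq0$, the orbit eventually stays in some $\mathcal N_j$, by the choice of $\rho$. If $x_\infty=0$ and $z\notin Z_0$, the orbit is eventually slow and its direction converges, by Lemma~\ref{secant}. The limit is critical for $p$, by~\eqref{polar} and~\eqref{diverge}. It lies in $\Sigma$ because the curve keeps returning to $D$.

By Lemma~\ref{graphs}, it suffices to show that each of these sets is $\kappa(\hg)$-thin at each of its points, in the sense of the appendix. On $B_\rho$ we have $DF=(I\oplus T)+O(\rho)$. Hence, both for tangent vectors and for differences of points,
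\begin{equation}\label{wide}
\|w\|\leq|v|\quad\Longrightarrow\quad\|w'\|\leq|v'|\ \text{ and }\ |v'|\geq(1-C\rho)|v|.
\end{equation}
We may assume that $1-C\rho>\theta$. Then distinct points of $Z_0$ satisfy $|v|<\|w\|$, so $K$ contains no secant direction of $Z_0$.

Now let $z\in Z_{j,l}$. By~\eqref{wide}, $DF^i(z)$ maps $K$ isomorphically onto the graph of a linear map $R_i:K\to K^\perp$ of norm at most $1$. For $i\geq l$, \eqref{deriv} gives
\[
\|R_{i+1}\|\leq\theta\|R_i\|+Cr_i^{k-1}.
\]
Since $r_{i+1}/r_i=1+O(\rho)$, we get $\limsup\|R_i\|/r_i^{k-2}\leq C\rho<1$. Fix $i\geq l$ with $\|R_i\|<r_i^{k-2}$. Let $E\subset K$ be the subspace that $DF^i(z)$ maps onto the graph of $R_i|_{E^+}$, where $E^+$ belongs to $u_j$. Then $\dim E\geq\kappa(\hg)$. Consider two distinct points of $Z_{j,l}$ close to $z$, whose normalized difference is close to a unit vector of $E$. Their $i$-th iterates would satisfy~\eqref{star}, contrary to Lemma~\ref{cone}. So $E$ contains no secant direction of $Z_{j,l}$ at $z$.
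\end{proof}

A critical point of $p$ with positive value is the classical source of slowly converging solutions~\cite{AS,CCR}. To see that such solutions persist in families, we use Wa\.zewski's retraction argument.

\begin{proof}[Proof of \textup{(c)}]
Let $u_*$ be the given critical point. Choose regular values $0<a<p(u_*)<b$ such that $p(u_*)$ is the only critical value between them. By Morse--Bott theory, a descending disk at $u_*$ gives a map $\sigma$ from the $j$-disk to $\{p<b\}$ that sends the boundary into $\{p<a\}$ and represents a non-zero class in
\[
H_j\big(\{p\leq b\},\{p\leq a\};\mathbb Z_2\big).
\]
Take $\rho$ small. By~\eqref{polar}, $F$ maps $\mathcal R\cap\{p(u)\geq a/2\}$ into $\mathcal R$, with $r'\leq r-ar^{k-1}$. Along the piecewise linear interpolation of an orbit in $\mathcal R$, we have $\dot u=-r^{k-2}(\nabla p(u)+O(\rho))$. So $p(u(t))$ is strictly decreasing whenever it is near $a$ or $b$.

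The map $(\rho\sigma/2,0)$ takes values in the interior of $\mathcal R$. The $j$-parameter families that are uniformly close to it in $H^s$ form an open set, which is non-empty by smoothing. Their $u$-components represent the same class as $\sigma$.

Suppose that every orbit of such a family reaches $\{p(u)\leq a\}$. The first time at which $u(t)$ does so depends continuously on the parameter, and vanishes on the boundary of the disk. Following each $u(t)$ up to this time deforms the disk into $\{p\leq a\}$, within $\{p\leq b\}$ and relative to its boundary. This is impossible, because its class is non-zero. So some orbit has $p(u_i)>a$ for all $i$. Then $r_i\to0$ and $z_i\to0$, and its initial metric lies in $W^s(\hg)$.
\end{proof}

\appendix

\section{Lipschitz graphs and their preimages}

Let $Z$ be a subset of a separable Hilbert space. A \textbf{secant direction} of $Z$ at $z$ is a norm limit of vectors $(a_i-b_i)/\|a_i-b_i\|$, where $a_i\neq b_i$ are points of $Z$ tending to $z$. These directions form a closed set. We call $Z$ \textbf{$\kappa$-thin} at $z$ if some $\kappa$-dimensional subspace $E$ contains none of them. The unit sphere of $E$ is compact, so this is equivalent to an estimate
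\begin{equation}\label{thin}
\dist(a-b,E)\geq\varepsilon\|a-b\|\qquad\text{for all $a,b\in Z$ near $z$},
\end{equation}
with $\varepsilon>0$. The estimate survives small changes of $E$. A Lipschitz graph of codimension $\kappa$ satisfies it globally.

\begin{lemma}\label{graphs}
Let $\kappa\geq1$.
\begin{itemize}
\item[(a)] A set that is $\kappa$-thin at each of its points has codimension at least $\kappa$.
\item[(b)] Let $G$ be a $C^1$ map between open subsets of $H^s$, whose derivative has dense range at each point of a set $A$. If $Z$ has codimension at least $\kappa$, then so does $A\cap G^{-1}(Z)$.
\item[(c)] Let $Z\subset H^s$ have codimension at least $\kappa$. For $0\leq j<\kappa$, a residual set of $j$-parameter families misses $Z$. Moreover, $Z$ is null for every non-degenerate Gaussian measure.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By~\eqref{thin}, the set is locally the graph of a Lipschitz map from a subset of $E^\perp$ to $E$. Extend each component of this map to a Lipschitz function on $E^\perp$, and take a countable subcover.

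In (b) and (c) we may assume that $Z$ is a single graph.

(b) Let $z\in A\cap G^{-1}(Z)$. Move $E$ slightly into the range of $DG(z)$, and choose a subspace $E'$ that $DG(z)$ maps isomorphically onto $E$. A secant direction of $G^{-1}(Z)$ in $E'$ would give a secant direction of $Z$ in $E$. So $A\cap G^{-1}(Z)$ is $\kappa$-thin at $z$, and (a) applies.

(c) Since $Z$ is closed, the families that miss it form an open set. To prove density, choose $E$ to consist of smooth tensors, and let $\sigma$ be a family. If $\sigma(t)+e$ and $\sigma(t')+e'$ lie in $Z$, with $e,e'\in E$, then \eqref{thin} gives $\|e-e'\|\leq C|t-t'|$. So the vectors $e$ for which $\sigma+e$ meets $Z$ form a Lipschitz image of a subset of $\R^j$. This is a null set in $E$.

For a Gaussian measure, choose $E$ inside its Cameron--Martin space, which is dense. The conditional measures on the translates of $E$ have no atoms, and each translate meets $Z$ at most once.
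\end{proof}

The last lemma carries local information back to the initial time. The use of backward uniqueness for this purpose is classical; see~\cite{He}.

\begin{lemma}\label{transport}
Suppose that the Ricci flow of $g_0\in\Met$ exists on $[0,t_0]$. Then there are an $H^s$-neighborhood $U$ of $g_0$ and a smooth map $G:U\to H^s$ with $G(g_0)=g_0(t_0)$ and the following properties. For smooth $g\in U$, the metric $G(g)$ is smooth and isometric to the Ricci flow of $g$ at time $t_0$, and $DG(g)$ has dense range.
\end{lemma}

\begin{proof}
Let $G$ be the time-$t_0$ map of the Ricci--DeTurck flow with moving background $g_0(t)$. This background is itself a solution. The linearized equation is strictly parabolic, so the inverse function theorem applies as in~\eqref{ift}. It shows that $G$ is defined and smooth near $g_0$. Smooth data give smooth solutions, and DeTurck's diffeomorphisms turn these into Ricci flows.

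For smooth $g$, we have $DG(g)=\mathcal P(t_0,0)$, where $\mathcal P$ is the evolution operator of a linear system $\partial_th=\Delta_{g(t)}h+(\text{terms of order}\leq1)$ with smooth coefficients. Suppose that $\ell\in H^{-s}$ annihilates its range. For $t<t_0$, the tensor $\mathcal P(t_0,t)^*\ell$ is a smooth solution of the adjoint system, and it vanishes at $t=0$. After reversing time, the adjoint system has the same form as the original one. A smooth solution of such a system that vanishes at its final time vanishes identically~\cite{LM}. Letting $t\to t_0$ gives $\ell=0$.
\end{proof}

\end{document}
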